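# Sparse Low-rank Knowledge Graph Estimation via Leverage-weighted Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge graph built from embeddings has low rank. It is also sparse, because most concepts are unrelated. The multi-view sparse low-rank block model assumes both properties of its group-level correlation matrix, but its error bounds use only the rank. We ask what the two properties are worth together. For a $K\times K$ matrix of rank $r$ with $d$ nonzero entries per row, observed in noise of variance $\sigma^2$, the known general bound is the smaller of $\sigma^2Kr$ and $\sigma^2Kd\log(eK/d)$. We show that the two savings multiply, giving the rate $\sigma^2dr\log(eK/d)$. More generally, every symmetric matrix can be estimated as if each row were a sparse vector observed with variance $\sigma^2$ times its leverage score. No incoherence or eigenvalue condition is needed. This yields the minimax rate, up to constants, for general decay profiles of the rows. For positive semi-definite matrices our lower bounds match up to constants in several regimes, and up to one logarithm otherwise. A polynomial-time algorithm attains the same risk once the nonzero eigenvalues exceed a constant multiple of the spectral norm of the noise. The gain carries over to the full multi-view model.

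**Key words:** consensus network, low-rank block model, sparse correlation matrix, leverage score, minimax rate

## 1 Introduction

Networks of clinical concepts, genes or words are often too large to estimate entry by entry. Two kinds of structure make the task feasible. Edge weights are inner products of low-dimensional embeddings, and each concept is related to only a few others. Both are present in the multi-view sparse low-rank block model (msLBM) of Cai, Xia, Zhang and Zhou (2022). There, $n$ concepts form $K$ groups, which are linked by a sparse and low-rank correlation matrix $\Omega$. In their study of electronic health records, $K=1000$, the rank is $r=250$, and the estimated correlations with a given disease decay quickly. They suggest thresholding the estimate of $\Omega$, but none of their bounds depends on its sparsity.

This raises a basic question. *Once the rank has been used, how much more is the sparsity worth?*

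Suppose that each row has $d$ nonzero entries. Starting from $K^2$ parameters, low rank saves a factor $K/r$ and sparsity saves a factor $K/d$. We prove that both factors can be saved at once, and that the rate is $\sigma^2dr\log(eK/d)$. When $r$ and $d$ are of order $\sqrt K$, the risk falls from $\sigma^2K^{3/2}$ to $\sigma^2K\log K$.

The reason is that a symmetric matrix of rank $r$ is determined by $r$ of its rows, and here those rows are sparse. Golovnev, Regev and Weinstein (2018) used sparse row and column bases to count sparse low-rank matrices over finite fields. A statistical version of this argument must be stable: the rows may be only approximately sparse, and the matrix may be arbitrarily ill-conditioned. We obtain stability by combining a skeleton identity, in the spirit of Goreinov et al. (1997), with the solution of the Kadison–Singer problem (Marcus et al., 2015b).

Sparsity alone is well understood (Cai and Zhou, 2012; Klopp and Tsybakov, 2015). For matrices that also have low rank, Richard et al. (2012) and Zhou et al. (2015) add a nuclear norm penalty to an $\ell_1$ penalty. Up to logarithms, their bounds are no better than the best bound for a single structure. Oymak et al. (2015) establish such a limitation for combinations of norms in compressed sensing. Faster rates are known when most rows vanish (Yang et al., 2016) or when the matrix has sparse factors (Klopp et al., 2019). A correlation matrix has no zero row, however, and we make no assumption on its factors. The closest earlier route to a product bound is entrywise perturbation theory (Abbe et al., 2020; Chen et al., 2021). For an incoherent matrix with eigenvalues far above the noise, spectral truncation has entrywise error of order $\sigma\sqrt{r\log K/K}$, and the result can then be thresholded.

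Our results go beyond this work in three respects. First, the upper bound holds for every symmetric matrix, including those that spectral methods cannot detect, and it adapts to rank and sparsity. Second, we prove lower bounds that identify the rate for general decay profiles. Third, our polynomial-time algorithm needs no incoherence and works within a constant factor of the spectral threshold.

Section 2 introduces the model and a measure of complexity. Section 3 describes two estimators, Section 4 gives their theory, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Sparse Low-rank Group-level Model

### 2.1 Notations

For a vector $x$, let $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ be its sorted absolute entries. For a matrix $L$, we write $L_{i:}$ for its $i$th row, $\|L\|$ and $\|L\|_F$ for its spectral and Frobenius norms, $\lambda_j(L)$ for its $j$th largest singular value, and $L^+$ for its pseudoinverse. The *leverage score* $\ell_i(L)$ is the $i$th diagonal entry of the orthogonal projector onto the column space of $L$. Thus $\sum_i\ell_i(L)=\operatorname{rank}(L)$.

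We write $\lesssim$ and $\asymp$ for relations up to constants, which are absolute unless stated otherwise. The function $\phi(k)=k\log(eK/k)$ is increasing and concave on $[1,K]$. For integers $k$ in this range,
$$
\binom Kk\le e^{\phi(k)},\qquad \max\{k,\log(eK)\}\le\phi(k)\le K,\qquad \sum_{j\le k}\log(eK/j)\le2\phi(k).
$$
A *noise matrix* is symmetric, with independent $N(0,1)$ entries on and above the diagonal.

### 2.2 Observation Model and Parameter Spaces

With Gaussian noise, the msLBM observes
$$
W_s=H_sCH_s+\Theta_s+\sigma G_s,\qquad C=Z\Omega Z^\top,\qquad s=1,\dots,m. \tag{1}
$$
Here $Z$ is an $n\times K$ membership matrix, $H_s=\operatorname{diag}(h_s)$ holds the degrees, $\Theta_s$ is a sparse symmetric bias, and the $G_s$ are independent noise matrices. We first study the group-level problem
$$
Y=\Omega+\sigma G, \tag{2}
$$
where $G$ is a $K\times K$ noise matrix and $\sigma>0$ is known. If $H_s=I$, $\Theta_s=0$, and the groups are known and of equal size, then block averaging reduces (1) to (2) with noise level $\sigma K/(n\sqrt m)$. The diagonal plays no role, since $\Omega_{ii}=1$. Section 4.4 returns to (1) with unknown groups, degrees and biases.

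A *profile* is a sequence $1=\theta_1\ge\theta_2\ge\cdots\ge\theta_K\ge0$. Define
$$
\mathcal S(r,\theta)=\big\{\Omega=\Omega^\top:\ \operatorname{rank}(\Omega)\le r,\ \ \Omega_{ii}=1,\ \ |\Omega_{i:}|_{(j)}\le\theta_j\text{ for all }i,j\big\}.
$$
Let $\mathcal S_+(r,\theta)$ consist of its positive semi-definite members of rank exactly $r$ with $\lambda_1\le25\lambda_r$. These are well-conditioned correlation matrices of the kind assumed by Cai et al. (2022). The main examples are the weak $\ell_q$ profiles
$$
\theta_j=\min\{1,(d/j)^{1/q}\},\qquad 0\le q<2,\quad d\in\{1,\dots,K\}. \tag{3}
$$
For $q=0$ this means $\theta_j=\mathbf 1(j\le d)$, so each row has at most $d$ nonzero entries.

**Assumption 1.** $16\le r\le K$, and $\theta_j=1$ for $j\le10K/r$.

**Remark 1.** Assumption 1 is used only for lower bounds. Any $\Omega\in\mathcal S(r,\theta)$ satisfies $K^2=(\operatorname{tr}\Omega)^2\le r\|\Omega\|_F^2\le rK\sum_j\theta_j^2$. For the profiles (3), the class is therefore empty unless $d\ge c_qK/r$ for some $c_q>0$. Assumption 1 asks for a constant factor more.

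### 2.3 Leverage-weighted Sparsity

For a symmetric $K\times K$ matrix $L$, define
$$
\mathcal R_\sigma(L)=\sum_{i=1}^K\ \min_{1\le k\le K}\Big\{\sum_{j>k}|L_{i:}|_{(j)}^2+\sigma^2\ell_i(L)\,\phi(k)\Big\}. \tag{4}
$$
The $i$th term is the usual risk bound for a sparse vector observed with variance $\sigma^2\ell_i(L)$. If $L$ has rank $r$, then for every $k$,
$$
\sigma^2r\le\mathcal R_\sigma(L)\le\sum_i\sum_{j>k}|L_{i:}|_{(j)}^2+\sigma^2r\phi(k). \tag{5}
$$

To relate (4) to estimation, we select rows with probabilities bounded by a multiple of their leverage scores. Independent sampling would lose a logarithm. The next lemma does not.

**Lemma 1.** *Let $U$ have orthonormal columns and rows $u_1,\dots,u_K$, and put $\ell_i=\|u_i\|^2$. There is a random vector $a$ of nonnegative integers such that*
$$
\sum_ia_iu_iu_i^\top\succeq I\ \text{ always},\qquad \mathbb Ea_i\le10,\qquad \mathbb P(a_i>0)\le800\,\ell_i .
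$$

Let $A\ge1$, let $D$ be a positive integer, and put $\varepsilon=\sigma\sqrt D$. Call a subset of a Euclidean space *$(A,D)$-small* if its intersection with every ball, of any radius $t$, splits into at most $\{A(1+t/\varepsilon)\}^{AD}$ sets of diameter at most $A\varepsilon$. At the resolution of the noise, such a set behaves like a space of dimension $O(D)$. The following lemma is our main tool.

**Lemma 2.** *There is an absolute constant $A$ such that $\mathcal F_D=\{L=L^\top:\mathcal R_\sigma(L)\le\sigma^2D\}$ is $(A,D)$-small for every $D\ge1$.*

## 3 Sparse Low-rank Graph Learning

### 3.1 Penalized Least Squares

Take $A$ from Lemma 2. Let $\mathcal N_D$ be a maximal subset of $\mathcal F_D$ whose points are more than $A\sigma\sqrt D$ apart. Define
$$
(\widehat D,\widehat\Omega)\in\operatorname*{argmin}_{D\ge1,\ L\in\mathcal N_D}\big\{\|Y-L\|_F^2+560A^2\sigma^2D\big\}. \tag{6}
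$$
A minimizer exists because each $\mathcal N_D$ is locally finite. This estimator uses neither $r$ nor $\theta$. It is not computationally efficient.

### 3.2 Leverage-weighted Thresholding

The second estimator alternates between projecting the data onto a tangent space of the rank-$r$ matrices and shrinking each row according to its current leverage. It uses the sorted $\ell_1$ norm of Bogdan et al. (2015),
$$
|x|_*=\sum_j\zeta_j|x|_{(j)},\qquad \zeta_j=3\sqrt{\log(eK/j)}.
$$

**Algorithm 1.** Input $Y$, $r$ and $\sigma$. Set $X_0=Y$ and $t_{\max}=\lceil\log_2(4K)\rceil$. For $t=0,\dots,t_{\max}-1$:

1. Let $P_t$ be the projector onto $r$ eigenvectors of $X_t$ whose eigenvalues are largest in absolute value. Set $Y_t=Y-(I-P_t)Y(I-P_t)$.
2. With $J_t(X)=2\sigma\sum_i(P_t)_{ii}^{1/2}|X_{i:}|_*$, compute
$$X_t'=\operatorname*{argmin}_{X=X^\top}\ \tfrac12\|X-Y_t\|_F^2+J_t(X).$$
3. Let $X_{t+1}$ be the Frobenius projection of $X_t'$ onto $\{X:\|X-Y\|\le4\sigma\sqrt K\}$.

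Output $\widetilde\Omega=X_{t_{\max}}$.

**Remark 2.** Step 3 clips the eigenvalues of $X_t'-Y$. Step 2 is a strongly convex program, and solving it to Frobenius accuracy $\sigma$ changes only the constant in Theorem 4. The algorithm therefore runs in polynomial time.

## 4 Theory

### 4.1 Oracle Inequality

**Theorem 1.** *In model (2), for every symmetric $\Omega$, the estimator (6) satisfies*
$$
\mathbb E\|\widehat\Omega-\Omega\|_F^2\lesssim\inf_{L=L^\top}\big\{\|\Omega-L\|_F^2+\mathcal R_\sigma(L)\big\}+\sigma^2 .
$$

If $\Omega$ has rank $r\ge1$ and at most $d$ nonzero entries per row, (5) gives the risk $\sigma^2dr\log(eK/d)$. The infimum also covers matrices that are only close to low rank.

The theorem allows hubs as well. Let $\Omega$ be a rank-$r$ correlation matrix with $\lambda_1\le\kappa\lambda_r$, so that $\ell_i\le1/\lambda_r\le\kappa r/K$. Suppose that a fraction $\rho$ of its entries is nonzero, in any pattern. By concavity of $\phi$,
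$$
\mathbb E\|\widehat\Omega-\Omega\|_F^2\lesssim\kappa\,\rho\log(e/\rho)\cdot\sigma^2Kr .
$$
Up to the logarithm, the low-rank rate is multiplied by the edge density.

### 4.2 Minimax Rates

Define
$$
\Psi=\sum_{j=1}^K\min\big\{K\theta_j^2,\ \sigma^2r\log(eK/j)\big\}.
$$

**Theorem 2.** *Under Assumption 1, for every $\sigma>0$,*
$$
\inf_{\widehat\Omega}\ \sup_{\Omega\in\mathcal S(r,\theta)}\mathbb E\|\widehat\Omega-\Omega\|_F^2\asymp\Psi .
$$
*In particular, with at most $d$ nonzero entries per row, the minimax risk is of order $\min\{\sigma^2dr\log(eK/d),\,Kd\}$.*

The rate depends on $r$ and $\sigma$ only through $\sigma^2r$. Hence the rank-$r$ problem with variance $\sigma^2$ is as hard as the problem of unrestricted rank with variance $\sigma^2r/K$. For every such profile, low rank is worth a factor $K/r$ in sample size.

The next result shows that positive semi-definiteness and good conditioning add little, apart from the trivial bound $\|\Omega\|_F^2\le25K^2/r$.

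**Theorem 3.** *Let $\theta$ be given by (3) and let Assumption 1 hold. Let $\mathfrak M_+$ be the minimax risk over $\mathcal S_+(r,\theta)$, and put $\Lambda=\min\{\log(eK/d),K/r\}$. With constants depending only on $q$,*
$$
\min\{\Psi/\Lambda,\ K^2/r\}\lesssim\mathfrak M_+\lesssim\min\{\Psi,\ K^2/r\}.
$$
*If $q>0$ and $\Psi\le K^2/r^{1+\beta}$ for some $\beta\in(0,1]$, then $\mathfrak M_+\asymp\Psi$, with constants depending only on $q$ and $\beta$.*

The two bounds match when $K=O(r)$, the regime suggested by the clinical application, where $K=4r$. For $q>0$ they also match whenever the relative error is polynomially small in $r$.

### 4.3 Polynomial-time Estimation

**Theorem 4.** *Let $\Omega$ be symmetric of rank $r\ge1$, with $\lambda_r(\Omega)\ge300\sigma\sqrt K$. Then Algorithm 1 satisfies*
$$
\mathbb E\|\widetilde\Omega-\Omega\|_F^2\lesssim\mathcal R_\sigma(\Omega).
$$

The bound has no incoherence parameter, condition number or second-order remainder. On $\mathcal S_+(r,\theta)$, the hypothesis holds when $\sigma^2Kr$ is a small enough fraction of $\|\Omega\|_F^2$. So whenever the rank-only bound guarantees a small relative error, the further gain from sparsity is available in polynomial time.

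### 4.4 Consensus Graph Estimation

We now return to model (1), with nonempty groups of arbitrary sizes. Put $\Omega_Z=(Z^\top Z)^{1/2}\Omega(Z^\top Z)^{1/2}$.

**Assumption 2.** $C$ is a rank-$r$ correlation matrix with $\lambda_1(C)\le\kappa\lambda_r(C)$. All degrees lie in $[1,\kappa]$. Each $\Theta_s$ has at most $s_0\le n/(16\kappa^3r)$ nonzero entries. Finally, $\mathcal R_{\sigma/\sqrt m}(\Omega_Z)\le\bar{\mathcal R}$.

**Theorem 5.** *Given $K,r,\kappa,s_0,\bar{\mathcal R}$ and $\sigma$, there is an estimator $\widehat C$ such that, under Assumption 2,*
$$
\mathbb E\|\widehat C-C\|_F^2\lesssim\bar{\mathcal R}+\sigma^2\Big(\frac{n\log K}{m}+n+s_0\log n\Big),
$$
*with a constant depending only on $\kappa$. If $\Omega$ has at most $d$ nonzero entries per row, one may take $\bar{\mathcal R}=\sigma^2dr\log(eK/d)/m$.*

In the same units, Theorem 2 of Cai et al. (2022) gives $\sigma^2(nr^2/m+rs_0\log n)$, assuming also $m\lesssim r$ and $\sigma^2r^3\lesssim1$. The three terms in parentheses in Theorem 5 pay for the groups, the degrees and the biases. We do not claim that these three terms are optimal.

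## 5 Discussion

Sparsity and low rank reduce the risk by separate factors, with the leverage scores acting as row-wise noise variances. Two questions remain open.

First, Theorem 3 leaves a factor of at most $\Lambda$ for positive semi-definite matrices, most notably for exact sparsity with $K\gg r$. A sparse perturbation of the embeddings creates further small nonzero correlations, and exact sparsity forbids these. We do not know whether this lowers the true rate.

Second, we have not proved that the eigenvalue condition in Theorem 4 is necessary for efficient algorithms. We expect that some such condition is, since the class contains planted partitions, for which a computational barrier is conjectured (Chen and Xu, 2016).

Our constants are not optimized, and we report no numerical experiments.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We use Corollary 1.5 of Marcus et al. (2015b): if $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le\delta$, the vectors split into two parts, each with $\|\sum v_jv_j^\top\|\le(2^{-1/2}+\sqrt\delta)^2$. For $\delta\le1$, each part then has sum at least $\frac12(1-5\sqrt\delta)I$. The idea of iterating this split appears in Harvey and Olver (2014) and Nitzan et al. (2016).

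Suppose a family has squared norms at most $\delta$ and sum $F\succeq x^2\delta I$, where $x\ge5$. Applying the result to the vectors $F^{-1/2}v_j$ gives two parts, each with sum at least $\frac12(1-5/x)F\succeq\frac12(x-5)^2\delta I$.

Choose an integer $J$ so large that $\delta=2^{-J}/400$ is below every positive $\ell_i$. Replace each nonzero $u_i$ by $n_i=\lceil\ell_i/\delta\rceil\le2\ell_i/\delta$ copies of $u_i/\sqrt{n_i}$, and split every part $J$ times in succession. The numbers $x_j=20\cdot2^{(J-j)/2}-13$ satisfy
$$x_0^2\delta\le1,\qquad (x_j-5)/\sqrt2\ge x_{j+1},\qquad x_J=7.$$
We thus obtain $2^J$ parts, each with sum at least $49\delta I\succeq2^{-J}I/9$.

Pick one part uniformly at random, and let $N_i$ count its copies of $u_i/\sqrt{n_i}$. Set $a_i=\lceil9\cdot2^JN_i/n_i\rceil$, with $a_i=0$ when $u_i=0$. Then $\sum_ia_iu_iu_i^\top\succeq I$. Since $\mathbb EN_i=2^{-J}n_i\le800\ell_i$, the other two claims follow. ∎

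### A.2 Proof of Lemma 2

Fix a ball with center $L_0$ and radius $t$. We give each $L\in\mathcal F_D$ in the ball a short label, and show that matrices with equal labels are close.

*Step 1: choosing rows.* Let $k_i$ attain the minimum in (4), and let $\mathcal J_i$ index the $k_i$ largest absolute entries of row $i$. Write $L=V+E$, where $V$ keeps these entries. Then
$$\|E\|_F\le\varepsilon,\qquad \sum_i\ell_i(L)\phi(k_i)\le D.$$
Let $U$ be an orthonormal basis of the column space of $L$, and let $F$ be any $K\times K$ matrix. Apply Lemma 1, and use Markov's inequality five times, each with failure probability at most $1/6$. This gives an integer vector $a$ such that $S=\operatorname{diag}(\sqrt{a_i})$ satisfies $U^\top S^2U\succeq I$ and
$$
\begin{gathered}
\sum_ia_i\le60K,\qquad\sum_{i:a_i>0}\phi(k_i)\le4800D,\\
\|SE\|_F\le8\varepsilon,\qquad\|S(L-L_0)\|_F\le8t,\qquad\|FS\|_F\le8\|F\|_F .
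\end{gathered}\tag{7}
$$

*Step 2: recording them.* Call $\{(i,a_i,\mathcal J_i):a_i>0\}$ the *list*. To count the possible lists, give a triple $(i,a_i,\mathcal J)$ the weight $e^{-6\phi(|\mathcal J|)}$. The total weight of all possible triples is at most
$$
60K^2\sum_{k=1}^K\binom Kke^{-6\phi(k)}\le60K^3(eK)^{-5}\le1 .
$$
Hence the products of the weights, summed over all sets of triples, total at most $e$. By (7), there are at most $e^{1+28800D}$ lists.

A list determines $S$ and a coordinate subspace of dimension at most $4800D$ that contains $SV$. Moreover, $\|SV-SL_0\|_F\le8(t+\varepsilon)$. For each list, fix an $\varepsilon$-net of this ball within the subspace, with at most $(17+16t/\varepsilon)^{4800D}$ points. Some net point $R$ satisfies $\|SL-R\|_F\le9\varepsilon$. The list together with $R$ is a *record*.

The label of $L$ consists of two records. The first is obtained with $F=0$ and gives matrices $(S,R)$. The second is obtained with $F=SL-R$ and gives matrices that we call $(T,R')$. Thus
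$$
\|SL-R\|_F\le9\varepsilon,\qquad\|TL-R'\|_F\le9\varepsilon,\qquad\|(SL-R)T\|_F\le72\varepsilon. \tag{8}
$$
For a large absolute constant $A$, there are at most $\{A(1+t/\varepsilon)\}^{AD}$ labels.

*Step 3: stability.* Let $L$ and $L'$ have the same label, with orthonormal column bases $U$ and $U'$. Put $B_1=U(SU)^+$ and $B_2=U'(TU')^+$. Both have spectral norm at most one, and
$$B_1SL=L,\qquad L'TB_2^\top=L'.$$
Therefore $\Delta=L-L'$ satisfies $(I-B_1S)\Delta(I-TB_2^\top)=0$. Expanding this identity and using (8) and symmetry,
$$
\|\Delta\|_F\le\|S\Delta\|_F+\|\Delta T\|_F+\|S\Delta T\|_F\le(18+18+144)\varepsilon .
$$
Taking $A\ge180$ completes the proof. ∎

### A.3 Proof of Theorem 1

The argument is standard model selection over nets (Barron et al., 1999; Birgé, 2006). We give it in a form that also serves Theorem 5.

Let $Y=\mu+\sigma\xi$ in a Euclidean space, where $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2}$ for all $v$. Noise matrices have this property. Let each $\mathcal F_D$ be $(A,D)$-small, and define $\widehat\mu$ as in (6).

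A set of diameter at most $A\sigma\sqrt D$ contains at most one point of $\mathcal N_D$. So the number of points of $\mathcal N_D$ within distance $t$ of $\mu$ is at most
$$
\exp\big(AD\log A+At\sqrt D/\sigma\big)\le\exp\big(33A^2D+t^2/(128\sigma^2)\big).
$$
Consequently,
$$\sum_{v\in\mathcal N_D}e^{-\|v-\mu\|^2/(64\sigma^2)}\le\int_0^\infty e^{-x}e^{33A^2D+x/2}\,dx=2e^{33A^2D}.$$
Define
$$
\Gamma=\sup_{D,\ v\in\mathcal N_D}\big\{2\sigma\langle\xi,v-\mu\rangle-\tfrac12\|v-\mu\|^2-560A^2\sigma^2D\big\}.
$$
Bounding the supremum by a sum gives
$$
\mathbb Ee^{\Gamma/(16\sigma^2)}\le\sum_{D\ge1}e^{-35A^2D}\sum_{v\in\mathcal N_D}e^{-\|v-\mu\|^2/(64\sigma^2)}\le2\sum_{D\ge1}e^{-2D}<1,
$$
so $\mathbb E\Gamma\le0$. Comparing $\widehat\mu$ with a fixed $v\in\mathcal N_D$ in (6),
$$
\tfrac12\|\widehat\mu-\mu\|^2\le\Gamma+\|v-\mu\|^2-2\sigma\langle\xi,v-\mu\rangle+560A^2\sigma^2D .
$$
Every point of $\mathcal F_D$ is within $A\sigma\sqrt D$ of $\mathcal N_D$. Hence
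$$
\mathbb E\|\widehat\mu-\mu\|^2\lesssim\inf_D\big\{\operatorname{dist}^2(\mu,\mathcal F_D)+A^2\sigma^2D\big\}. \tag{9}
$$
Theorem 1 follows from Lemma 2 with $D=\max\{1,\lceil\mathcal R_\sigma(L)/\sigma^2\rceil\}$. ∎

### A.4 Proof of Theorem 2

*Upper bound.* Let $k$ be the largest index with $K\theta_k^2\ge\sigma^2r\log(eK/k)$. If there is none, the zero estimator has risk at most $K\sum_j\theta_j^2=\Psi$. Otherwise, each of the first $k$ terms of $\Psi$ is at least $\sigma^2r\log(eK/k)$. So $\Psi\ge\sigma^2r\phi(k)+K\sum_{j>k}\theta_j^2$, and the bound follows from Theorem 1 and (5).

*Two tools.* The first follows from Fano's inequality, or from Pinsker's when $N=2$.

**(F)** If $N\ge2$ symmetric matrices have pairwise squared distances between $\delta^2$ and $(\sigma^2\log N)/5$, then the Bayes risk in (2) under the uniform prior is $\gtrsim\delta^2$.

**(P)** For $w\ge2$ and $M\ge1$, there are $N\ge2$ tuples, each consisting of $M$ permutation matrices of order $w$, such that $\log N\gtrsim Mw\log w$ and any two tuples differ in at least $Mw/16$ rows.

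To prove (P), note that a random permutation agrees with a given one in at least $3w/4$ places with probability at most $\pi=1/\lceil3w/4\rceil!\le1/2$. If two tuples differ in fewer than $Mw/16$ rows, this agreement occurs in at least $3M/4$ of their components. By Chernoff's bound, a random tuple is this close to a given one with probability at most $\exp\{-M\,\mathrm{kl}(3/4,\pi)\}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(3/4,\pi)\gtrsim\log(1/\pi)\gtrsim w\log w$, greedy selection gives (P).

*Scales.* Let $p=4^Q$ be the largest power of four with $4p\le r$, and let $b=\lfloor K/r\rfloor$. Then $Q\ge1$ and $K/32\le bp\le K/4$. For $g=1,\dots,Q$, put
$$
k_g=bp/4^g,\qquad\alpha_g^2=\min\{\theta_{10k_g}^2,\ \sigma^2g/b\}.
$$
We claim that
$$
\tfrac12\max_gKk_g\alpha_g^2\le\Psi\lesssim\sum_gKk_g\alpha_g^2. \tag{10}
$$
The left inequality holds because each of the first $k_g$ terms of $\Psi$ is at least $K\alpha_g^2/2$. For the right inequality, each term with $j>10k_g$ is $\lesssim K\alpha_g^2$. Use this for $10k_g<j\le10k_{g-1}$ when $g\ge2$, and for all $j>10k_1$ when $g=1$. Each range has $O(k_g)$ indices. The remaining terms have $j\le10k_Q=10b$, and they sum to at most $\min\{10bK,2\sigma^2r\phi(10b)\}$. This is $\lesssim Kk_Q\alpha_Q^2$ because $\theta_{10b}=1$.

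*Construction.* Index the rows and columns of a $p\times p$ array by binary strings of length $2Q$. A cell has *level* $g$ if its two indices first differ at digit $g$. The cells of level $g$ form squares of side $p/2^g$, and each row and column meets exactly one of them.

For $g\le Q$, cut these squares into smaller squares of side $2^g$. Fill each small square with $\epsilon_g=c\alpha_g$ times a permutation matrix, where $c\le1$ is a small constant. Set all other cells to zero. Stack $b$ such arrays into a $bp\times p$ matrix $X$, and stack $b$ copies of $I_p$ into $Z_0$. Define
$$
\Omega=\begin{pmatrix}Z_0Z_0^\top&Z_0X^\top\\XZ_0^\top&Z_0Z_0^\top\end{pmatrix}\oplus\Omega_0,
$$
where $\Omega_0$ has $r-3p$ all-ones diagonal blocks of nearly equal sizes. These sizes lie between $b$ and $5K/r$.

The first summand has rank at most $3p$, so $\Omega$ has rank at most $r$, and its diagonal entries equal one. Each row of the first summand has $b$ ones and, for each $g$, exactly $k_g$ entries of value $\epsilon_g$. List the ones first, followed by levels $Q,Q-1,\dots,1$. The entries of level $g$ then occupy positions at most $b+\frac43k_g\le10k_g$. Since $\epsilon_g\le\theta_{10k_g}$, we have $\Omega\in\mathcal S(r,\theta)$.

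*Risk.* Choose the permutations at each level uniformly from the family (P), independently across levels. Level $g$ has $w=2^g$ and $Mw=pk_g$, so $\log N\gtrsim pk_gg$. Its contribution to the pairwise squared distances is $\asymp bpk_g\epsilon_g^2\le c^2\sigma^2pk_gg$. For small $c$, (F) shows that the Bayes risk on its entries is $\gtrsim Kk_g\alpha_g^2$. The levels are independent and occupy disjoint entries, so these Bayes risks add. Now apply (10). ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 2 and the zero estimator. For the lower bounds, keep the notation of A.4.

*One dominant scale.* For the profile (3), $Kk_g\alpha_g^2$ is the minimum of
$$Kk_g,\qquad K\sigma^2gk_g/b,\qquad Kk_g\{d/(10k_g)\}^{2/q}.$$
When $g$ increases by one, the first two are at least halved, and the third is multiplied by $4^{2/q-1}>1$. For $q=0$, the third is read as $0$ when $10k_g>d$ and as $\infty$ otherwise. The sum in (10) is therefore comparable to its largest term.

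Fix a maximizing $g$, and write $k=k_g$, $\alpha=\alpha_g$ and $t=k/b$. Then $\Psi\asymp Kk\alpha^2$. If $g\ge2$ and $40k\le d$, level $g-1$ would give a larger term. Hence $g\lesssim\log(eK/d)$.

We also use a theorem of Marcus et al. (2015a): the edges of a bipartite graph of maximum degree $k$ can be signed so that its signed adjacency matrix has spectral norm at most $2\sqrt k$.

*First construction.* Let $w=2^{g'}$ with $1\le g'\le g$. Consider block diagonal $p\times p$ matrices whose diagonal blocks are $t\times t$ arrays of permutation matrices of order $w$. Stack $b$ of them into $X$, and let the permutations range over the family (P), so that $\log N\gtrsim pkg'$. Each row of $X$ has $t$ nonzero entries and each column has $k$. Sign each $X$ so that $\|X\|\le2\sqrt k$.

For $\epsilon>0$ with $\gamma=t\epsilon^2\le1/64$, set
$$
U=\begin{pmatrix}Z_0&0\\\epsilon X&\sqrt{1-\gamma}\,Z_0\end{pmatrix},\qquad\Omega=UU^\top\oplus\Omega_0 .
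$$
Here $\Omega_0$ has $r-2p$ all-ones blocks, of sizes between $b$ and $5K/r\le10b$. The rows of $U$ are unit vectors and $\|\epsilon X\|\le\sqrt b/4$. So $\Omega$ is a correlation matrix of rank $r$, with nonzero eigenvalues in $[b/2,10b]$.

Suppose that, for a small absolute constant $c\le1/64$,
$$
\epsilon^2\le c\min\{\theta_{10k}^2,\ \sigma^2g'/b,\ 1/t\},\qquad w^{1-q/2}\gamma^{q/2}\le2. \tag{11}
$$
To verify the profile, it suffices to show that each row has at most $dy^{-q}$ entries of modulus at least $y$, for all $0<y\le1$. This is clear for $\Omega_0$. A row of $\epsilon^2XX^\top$ has at most $kw$ nonzero entries and squared norm at most $4\gamma k\epsilon^2$. The number of its entries of modulus at least $y$ is thus at most
$$
\min\{kw,\ 4\gamma k\epsilon^2/y^2\}\le(kw)^{1-q/2}(4\gamma k\epsilon^2/y^2)^{q/2}\le8k(\epsilon/y)^q .
$$
Apart from these, a row of $UU^\top$ has $b$ entries in the support of $Z_0Z_0^\top$ and $k$ entries of modulus $\epsilon$. Since $10b\le d$ and $10k\epsilon^q\le d$, the total count is at most $b+9k(\epsilon/y)^q\le dy^{-q}$. Hence $\Omega\in\mathcal S_+(r,\theta)$.

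The off-diagonal blocks contribute $\asymp bpk\epsilon^2$ to each pairwise squared distance. The term $\epsilon^2XX^\top$ contributes at most $16\gamma bpk\epsilon^2$. By (11) and (F),
$$\mathfrak M_+\gtrsim Kk\epsilon^2.$$

Take $g'=1$, for which the second condition in (11) is automatic. The largest admissible $\epsilon$ gives
$$\mathfrak M_+\gtrsim\min\{Kk\alpha^2/g,\ Kb\}\gtrsim\min\{\Psi/\log(eK/d),\ K^2/r\}.$$

Now suppose that $q>0$ and $\Psi\le K^2/r^{1+\beta}$. Take $g'=\lceil\beta qg/2\rceil$ and $\epsilon=c'\alpha$. Then $w\le2r^{\beta q/2}$, and (10) gives $\gamma\le4c'^2\Psi r/K^2\le4c'^2r^{-\beta}$. So (11) holds for small $c'=c'(q,\beta)$, and $\mathfrak M_+\gtrsim\Psi$.

*Second construction.* Take a single $p\times p$ matrix $X_0$ of the same block diagonal form, with $w=2^g$, signed so that $\|X_0\|\le2\sqrt t$. Repeat every row and column of
$$\begin{pmatrix}I&\epsilon X_0^\top\\\epsilon X_0&I\end{pmatrix}$$
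$b$ times, and append the same $\Omega_0$. Choose $\epsilon^2=c\min\{\theta_{10k}^2,\sigma^2g/b^2,1/t\}$.

The nonzero eigenvalues lie in $[3b/4,10b]$. Each row outside $\Omega_0$ has $b$ ones and $k$ entries of modulus $\epsilon$. So these matrices belong to $\mathcal S_+(r,\theta)$. Now $\log N\gtrsim pkg/b$, and the pairwise squared distances are $\asymp bpk\epsilon^2$. By (F),
$$\mathfrak M_+\gtrsim\min\{Kk\alpha^2/b,\ Kb\}\gtrsim\min\{\Psi r/K,\ K^2/r\}.$$
The two constructions together prove the theorem. ∎

### A.6 Proof of Theorem 4

Write $\mathcal R=\mathcal R_\sigma(\Omega)$, $\lambda=\lambda_r(\Omega)$ and $\eta=4\sigma\sqrt K$. Let $P$ be the projector onto the column space of $\Omega$, and let $\ell_i=P_{ii}$.

*Step 1: noise in the true tangent space.* We have
$$G-(I-P)G(I-P)=N+N^\top,\qquad N=PG(I-P/2).$$
Row $i$ of $N$ equals $\sqrt{\ell_i}\,g_i^\top$, where $g_i=(I-P/2)GPe_i/\sqrt{\ell_i}$, or $g_i=0$ if $\ell_i=0$. Each $g_i$ is centered Gaussian with covariance at most $2I$, and $\|g_i\|\le\|G\|$. Let $\bar g_i$ be its Euclidean projection onto the dual unit ball of $|\cdot|_*$. Then $\|\bar g_i\|\le\|G\|$.

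Each coordinate satisfies $\mathbb Ee^{g_{ij}^2/8}\le\sqrt2$. So with probability at least $1/2$, we have $\sum_je^{g_{ij}^2/8}\le2\sqrt2K$. On that event, $|g_i|_{(j)}^2\le8\log(2\sqrt2K/j)\le\zeta_j^2$ for all $j$, and hence $g_i=\bar g_i$. Gaussian concentration about the median now gives $\mathbb P(\|g_i-\bar g_i\|>x)\le e^{-x^2/4}$. Therefore
$$
\Xi^2=\sum_i\ell_i\|g_i-\bar g_i\|^2\quad\text{satisfies}\quad\mathbb E\Xi^2\le4r .
$$

*Step 2: the estimated tangent space.* Work on the event $\mathcal E=\{\sigma\|G\|\le\eta\}$, which has probability at least $1-2e^{-K}$. Put $\varepsilon_t=\|X_t-\Omega\|_F$, $\delta=\|P_t-P\|_F$ and $\hat\ell_i=(P_t)_{ii}$.

Every iterate satisfies $\|X_t-\Omega\|\le2\eta$. Since $P_tX_t$ is a best rank-$r$ approximation of $X_t$ in both norms, the matrix $(I-P_t)\Omega=(I-P_t)(\Omega-P_tX_t)$ has Frobenius norm at most $2\varepsilon_t$ and spectral norm at most $4\eta$. Using $P=\Omega\Omega^+$ and $\Omega=\Omega\Omega^+\Omega$, we obtain
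$$
\delta=\sqrt2\|(I-P_t)P\|_F\le3\varepsilon_t/\lambda,\qquad\|(I-P_t)\Omega(I-P_t)\|_F\le8\eta\varepsilon_t/\lambda .
$$
Replacing $P_t$ by $P$ changes $\sigma(I-P_t)G(I-P_t)$ by at most $2\eta\delta$ in Frobenius norm. Also, $\sum_i(\hat\ell_i^{1/2}-\ell_i^{1/2})^2\le\delta^2$. So the matrix $\bar N$ with rows $\hat\ell_i^{1/2}\bar g_i^\top$ satisfies $\sigma\|N-\bar N\|_F\le\sigma\Xi+\eta\delta$.

Define $k_i$ and $\mathcal J_i$ for $\Omega$ as in A.2. Let $\Omega^\circ$ keep entry $(i,j)$ of $\Omega$ when both $j\in\mathcal J_i$ and $i\in\mathcal J_j$. It is symmetric, its $i$th row is $k_i$-sparse, and $\|\Omega-\Omega^\circ\|_F^2\le2\mathcal R$. Altogether,
$$
Y_t=\Omega^\circ+\sigma(\bar N+\bar N^\top)+E,\qquad\|E\|_F\le\sqrt{2\mathcal R}+2\sigma\Xi+8\eta\varepsilon_t/\lambda+4\eta\delta. \tag{12}
$$

*Step 3: shrinkage.* Put $\Delta=X_t'-\Omega^\circ$. By the choice of $\bar g_i$, we have $\sigma\langle\bar N+\bar N^\top,\Delta\rangle\le J_t(\Delta)$. The optimality condition for $X_t'$ therefore gives
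$$
\|\Delta\|_F^2\le\langle E,\Delta\rangle+J_t(\Delta)+J_t(\Omega^\circ)-J_t(\Omega^\circ+\Delta).
$$
For a $k$-sparse vector $x$ and any vector $h$, as in Bellec et al. (2018),
$$
|h|_*+|x|_*-|x+h|_*\le2\Big(\sum_{j\le k}\zeta_j^2\Big)^{1/2}\|h\|\le2\sqrt{18\phi(k)}\,\|h\|. \tag{13}
$$
To see this, place first $k$ coordinates containing the support of $x$, in decreasing order of $|x_j|$. Order the rest by decreasing $|h_j|$. Then
$$|x+h|_*\ge|x|_*-\sum_{j\le k}\zeta_j|h_j|+\sum_{j>k}\zeta_j|h_j|,$$
and $|h_j|\ge|h|_{(j)}$ for $j>k$. The Cauchy–Schwarz inequality gives (13).

Apply (13) to each row, sum by Cauchy–Schwarz, and use $\phi\le K$:
$$
\|\Delta\|_F\le\|E\|_F+17\sigma\Big(\sum_i\hat\ell_i\phi(k_i)\Big)^{1/2}\le\|E\|_F+17\sqrt{\mathcal R}+17\sigma\sqrt K\,\delta .
$$

*Step 4: contraction.* On $\mathcal E$, the last step of each iteration projects onto a convex set containing $\Omega$. So $\varepsilon_{t+1}\le\|\Delta\|_F+\sqrt{2\mathcal R}$, and (12) yields
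$$
\varepsilon_{t+1}\le20\sqrt{\mathcal R}+2\sigma\Xi+\frac{131\sigma\sqrt K}{\lambda}\,\varepsilon_t\le20\sqrt{\mathcal R}+2\sigma\Xi+\tfrac12\varepsilon_t .
$$
Since $\varepsilon_0\le4\sigma K$, the final error on $\mathcal E$ is at most $\sigma+40\sqrt{\mathcal R}+4\sigma\Xi$.

Off $\mathcal E$, the error is at most $2\sigma\sqrt K\|G\|$. By Cauchy–Schwarz, this contributes $O(\sigma^2K^2e^{-K/2})=O(\sigma^2)$ to the risk. The theorem follows from $\mathbb E\Xi^2\le4r$ and $\mathcal R\ge\sigma^2r$. ∎

### A.7 Proof of Theorem 5

Constants here depend on $\kappa$. Consider one view and two admissible parameters $(C,h,\Theta)$ and $(C',h',\Theta')$. Put $L=HCH$, $L'=H'C'H'$ and $\Delta=L-L'$. Let $P$ and $P'$ project onto the column spaces of $L$ and $L'$.

Since $\lambda_r(L)\ge\lambda_r(C)\ge n/(\kappa r)$ and $P\preceq L/\lambda_r(L)$, the leverage scores of $L$ are at most $\bar\ell=\kappa^3r/n$. The same holds for $L'$. The identity $\Delta=P\Delta+(I-P)\Delta P'$ gives
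$$
|\Delta_{ij}|\le\bar\ell^{1/2}\big(\|\Delta_{j:}\|+\|((I-P)\Delta)_{i:}\|\big).
$$
So both $\max_{i,j}\Delta_{ij}^2$ and $\sum_i\Delta_{ii}^2$ are at most $4\bar\ell\|\Delta\|_F^2$.

The first bound and $16s_0\bar\ell\le1$ show that at least half of $\|\Delta\|_F^2$ lies off the support of $\Theta-\Theta'$. Hence
$$\|\Delta+\Theta-\Theta'\|_F\asymp\|\Delta\|_F+\|\Theta-\Theta'\|_F.$$
The second bound and $\Delta_{ii}=h_i^2-h_i'^2$ give $\sqrt{n/r}\,\|h-h'\|\lesssim\|\Delta\|_F$. Next, $\|C_{i:}\|^2\le\lambda_1(C)\le\kappa n/r$, so $\|HCH-H'CH'\|_F\lesssim\sqrt{n/r}\,\|h-h'\|$. Finally, $\|H'(C-C')H'\|_F\asymp\|C-C'\|_F$.

Combine these facts and sum over the views. The means $\mu,\mu'$ of $(W_1,\dots,W_m)$ satisfy
$$
\|\mu-\mu'\|^2\asymp m\|C-C'\|_F^2+\frac nr\sum_s\|h_s-h_s'\|^2+\sum_s\|\Theta_s-\Theta_s'\|_F^2. \tag{14}
$$

Let $D=\lceil m\bar{\mathcal R}/\sigma^2+n\log K+m(n+s_0\log n)\rceil$. There are at most $K^nn^{2ms_0}\le e^{2D}$ choices of $Z$ and of sets of size $s_0$ containing the supports of the biases. Fix one choice. The map $\sqrt m\,C\mapsto\sqrt m\,\Omega_Z$ is then an isometry into $\mathcal F_D$, because $\mathcal R_\sigma(\sqrt m\,\Omega_Z)=m\mathcal R_{\sigma/\sqrt m}(\Omega_Z)$. The degrees and biases range over a linear space of dimension at most $m(n+s_0)\lesssim D$.

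By Lemma 2, the volumetric covering bound and (14), the set of all admissible means is $(A',D)$-small for some $A'=A'(\kappa)$. Apply (9) to this single set, and let $\widehat C$ be the consensus matrix of the selected mean. By (14), $m\,\mathbb E\|\widehat C-C\|_F^2\lesssim\sigma^2D$, which is the stated bound. The last claim follows from (5), since $\Omega_Z$ has the same rank and zero pattern as $\Omega$. ∎
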